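\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{amsmath,amssymb,mathrsfs,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\bmat}[1]{\begin{bmatrix}#1\end{bmatrix}}
\newcommand{\tr}{{\mathsf T}}
\newcommand{\mK}{{\mathsf K}}
\newcommand{\cl}{\mathrm{cl}}
\newcommand{\GL}{\mathrm{GL}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}

\title{\LARGE \bf
Connectivity of Full-Order Dynamic Output Feedback with
$\mathcal{H}_\infty$ Constraints: A Short Proof by Rotation and Projection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hu and Zheng proved that the full-order controllers that stabilize a
continuous-time linear plant and meet a strict $\mathcal{H}_\infty$ bound
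form a set with at most two path-connected components, and that a similarity
transformation exchanges the components when there are two. This paper gives
a short proof that needs neither the linearizing change of variables nor any
synthesis inequality. We rotate two closed loops into each other, which gives
a path of controllers of three times the plant order, and then project the
extra states away. The only results quoted are the bounded real lemma and the
fact that the real invertible matrices have two path-connected components.
The same argument covers strictly proper controllers and the strict sublevel
sets of full-order linear quadratic Gaussian (LQG) control.
\end{abstract}

\section{Introduction}

Policy optimization improves a controller by small changes of its parameters,
so its reach depends on how the feasible set is connected. For the linear
quadratic regulator, gradient methods converge globally~\cite{fazel}. For
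dynamic output feedback, Zheng, Tang and Li~\cite{ztl} showed that the
strictly proper full-order stabilizing controllers can form a disconnected
set, but never one with more than two path-connected components. Hu and
Zheng~\cite{hz} proved that the bound of two persists under a strict
$\mathcal{H}_\infty$ constraint.

Both proofs rest on the nonlinear change of variables of Scherer, Gahinet and
Chilali~\cite{sgc}, which turns controller synthesis into a linear matrix
inequality (LMI); see also~\cite{mos}. The later treatments known to us keep
this device. Extended convex lifting~\cite{ecl} makes it a diffeomorphism
onto the product of a convex set and the group of invertible matrices.
Soleymani and Jaillet~\cite{sj} and, for discrete-time stabilization,
Lee~\cite{lee} streamline it by normalizing the off-diagonal block of the
Lyapunov matrix to the identity. In each case one has to introduce the new
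variables, verify that the closed-loop inequality is affine in them, and
invert the substitution.

In this paper we prove the theorem of~\cite{hz}, at full strength, without
these steps. We keep the normalization, and join two normalized controllers
directly by two operations.
\begin{itemize}
\item \textit{Rotation.} A pair of identical plants is unchanged when their
signals are mixed by a plane rotation. Attach one controller to each plant,
rotate, and count the second plant as part of the controller. The result is
feasible because dissipation inequalities add.
\item \textit{Projection.} If the plant has $n$ states, a quadratic storage
function couples them to at most $n$ linear combinations of the controller
states. Keep only these. The result is feasible because a dissipation
inequality can be restricted to a subspace.
\end{itemize}

Each operation has precedents. The rotation is the familiar homotopy from
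$\diag(a,b)$ to $\diag(b,a)$ in $K$-theory. Blending two controllers at the
price of a higher order is a known use of the Youla
parameterization~\cite{nsa}. Projection along a storage function is standard
in passivity-preserving model reduction~\cite{pvds}, and it is classical that
orders above $n$ do not improve the achievable $\mathcal{H}_\infty$
level~\cite{ga}. Our contribution is to combine the two operations into a
proof of connectivity, which we have not seen elsewhere. Both are proved in
full below.

Section~\ref{sec:prelim} sets up the problem, and Section~\ref{sec:main}
contains the proof and its consequences. Section~\ref{sec:sublevel} treats
sublevel sets, Section~\ref{sec:example} works out an example, and
Section~\ref{sec:conclusion} concludes.

\textit{Notations}: We write $|v|$ for the Euclidean norm, $(v_1,v_2)$ for a
stacked column vector, and $M\succ0$ ($M\succeq0$) when $M$ is symmetric and
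positive (semi)definite. The group $\GL_n$ of real invertible $n\times n$
matrices has two path-connected components $\GL_n^+$ and $\GL_n^-$,
distinguished by the sign of the determinant~\cite{jmlee}.

\section{Preliminaries and Problem Statement}\label{sec:prelim}

\subsection{Dynamic output feedback and its certificates}

As in~\cite{hz}, the plant is
\begin{equation}\label{eq:plant}
\begin{aligned}
\dot x&=Ax+B_1w+B_2u,\\
z&=C_1x+D_{11}w+D_{12}u,\\
y&=C_2x+D_{21}w,
\end{aligned}
\end{equation}
with state $x\in\mathbb{R}^n$, disturbance $w$, control $u$, performance
output $z$ and measurement $y$. A controller of order $q$ has a state
$\xi\in\mathbb{R}^q$ and is identified with the matrix $\mK$ in
\begin{equation}\label{eq:controller}
\bmat{u\\ \dot\xi}=\mK\bmat{y\\ \xi},\qquad
\mK=\bmat{D_\mK&C_\mK\\ B_\mK&A_\mK}.
\end{equation}
It is \emph{full-order} if $q=n$. Put $\zeta=(x,\xi)$. Equations
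\eqref{eq:plant} and \eqref{eq:controller} express all other quantities as
linear functions of $(\zeta,w)$. In particular,
\begin{equation}\label{eq:loop}
\dot\zeta=A_\cl\zeta+B_\cl w,\qquad z=C_\cl\zeta+D_\cl w.
\end{equation}
Dotted symbols always stand for these linear functions, so all our arguments
are pointwise in $(\zeta,w)$.

The controller is \emph{stabilizing} if $A_\cl$ is Hurwitz. Its closed-loop
transfer function is
$\mathbf{T}_{zw}(\lambda)=C_\cl(\lambda I-A_\cl)^{-1}B_\cl+D_\cl$. We use the
bounded real lemma, a statement about one fixed system \eqref{eq:loop}, in
the following form.

\begin{lemma}[{\cite[Ch.~7]{dp}}]\label{lem:brl}
Let $\gamma>0$. The matrix $A_\cl$ is Hurwitz and
$\norm{\mathbf{T}_{zw}}_\infty<\gamma$ if and only if some $P\succ0$
satisfies
\begin{equation}\label{eq:diss}
2\zeta^\tr P\dot\zeta+|z|^2<\gamma^2|w|^2
\quad\text{for all }(\zeta,w)\neq0.
\end{equation}
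\end{lemma}

We call such a $P$ a \emph{certificate} of $\mK$ and partition it as
\begin{equation}\label{eq:P}
P=\bmat{Y&W\\ W^\tr&Z},\qquad W\in\mathbb{R}^{n\times q}.
\end{equation}
The matrix $W$ is its \emph{coupling block}. Since \eqref{eq:diss} says that
a quadratic form is negative definite, it survives small perturbations of
$P$ and $\mK$.

\subsection{Problem statement}

We want to count the path-connected components of the open set
\[
\mathcal{K}_\gamma=\{\mK\text{ full-order and stabilizing}\mid
\norm{\mathbf{T}_{zw}}_\infty<\gamma\}.
\]
In~\cite{hz}, $(A,B_2,C_2)$ is stabilizable and detectable, and $\gamma$
exceeds the optimal level. This ensures that $\mathcal{K}_\gamma$ is
nonempty, and we have no other use for it.

For $T\in\GL_n$, replacing $\xi$ by $T\xi$ gives the similarity
transformation
\[
\mathscr{T}_T(\mK)=\bmat{D_\mK&C_\mK T^{-1}\\ TB_\mK&TA_\mK T^{-1}}.
\]
This is an invertible linear map of $\mK$ that preserves
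$\mathcal{K}_\gamma$, and $\mathscr{T}_T\circ\mathscr{T}_S=\mathscr{T}_{TS}$.

\section{Path-connectivity of $\mathcal{K}_\gamma$}\label{sec:main}

\subsection{Main result}

The following statement contains Theorems~1 and~2 of~\cite{hz}.

\begin{theorem}\label{thm:main}
For every plant \eqref{eq:plant} and every $\gamma>0$, the number of
path-connected components of $\mathcal{K}_\gamma$ is at most two. If there
are two, then every $\mathscr{T}_T$ with $\det T<0$ maps each of them
diffeomorphically onto the other.
\end{theorem}

Here is the plan. Let $\mathcal{N}_\gamma\subseteq\mathcal{K}_\gamma$ be the
set of full-order controllers that have a certificate with coupling block
$I$. Every element of $\mathcal{K}_\gamma$ is similar to one of these, so the
task is to join any two points of $\mathcal{N}_\gamma$. A rotation
interpolates between them through controllers of order $3n$. The coupling
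block has rank $n$ all along the way, and this lets us return to order $n$ by
a continuous formula.

\subsection{Detailed proof of Theorem~\ref{thm:main}}\label{sec:proof}

Let $\mK_0,\mK_1\in\mathcal{N}_\gamma$ have certificates
\[
P_i=\bmat{Y_i&I\\ I&Z_i},\qquad i=0,1,
\]
and denote the state, input and output of $\mK_i$ by $\xi_i$, $y_i$ and
$u_i$. Fix $\theta\in[0,\pi/2]$ and put $c=\cos\theta$, $s=\sin\theta$.
Connect $\mK_0$ and $\mK_1$ to an undisturbed copy of the plant as follows:
\begin{equation}\label{eq:mix}
\begin{aligned}
\dot x'&=Ax'+B_2u', &\qquad y'&=C_2x',\\
y_0&=cy-sy', & y_1&=sy+cy',\\
u&=cu_0+su_1, & u'&=-su_0+cu_1.
\end{aligned}
\end{equation}
There is no algebraic loop, because $y'$ depends only on $x'$. Hence
\eqref{eq:mix} defines a controller $\hat\mK_\theta$ from $y$ to $u$, with
state $\xi=(\xi_0,\xi_1,x')$, whose entries are polynomials in $c$ and $s$.

\begin{lemma}[Rotation]\label{lem:rotation}
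The controller $\hat\mK_\theta$ has a certificate $\hat P_\theta$ that is
continuous in $\theta$ and has coupling block
\begin{equation}\label{eq:W}
W_\theta=\bmat{cI&sI&cs(Y_1-Y_0)}.
\end{equation}
\end{lemma}

\begin{proof}
Attach $\hat\mK_\theta$ to the plant. With $w'=0$ and $z'=C_1x'+D_{12}u'$,
the primed variables satisfy \eqref{eq:plant}, as do the unprimed ones. For
$v\in\{x,w,z\}$ define
\[
v_0=cv-sv',\qquad v_1=sv+cv'.
\]
By \eqref{eq:mix}, these formulas also hold for $v\in\{y,u\}$. By linearity,
the variables with index $i$ satisfy \eqref{eq:plant}. Thus
$\zeta_i=(x_i,\xi_i)$ obeys the closed-loop equations of $\mK_i$, with
disturbance $w_i$ and output $z_i$.

We have $(\zeta_0,\zeta_1)=R_\theta\zeta$ for an orthogonal matrix $R_\theta$
that is continuous in $\theta$. Set
$\hat P_\theta=R_\theta^\tr\diag(P_0,P_1)R_\theta\succ0$. If
$(\zeta,w)\neq0$, then at least one of the pairs $(\zeta_i,w_i)$ is nonzero,
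and a zero pair makes both sides of \eqref{eq:diss} vanish. Rotations
preserve sums of squares, so adding \eqref{eq:diss} for the two loops gives
\[
2\zeta^\tr\hat P_\theta\dot\zeta+|z|^2+|z'|^2<\gamma^2|w|^2 .
\]
Dropping $|z'|^2$ shows that $\hat P_\theta$ is a certificate. Finally, the
part of $\sum_i\zeta_i^\tr P_i\zeta_i$ that is bilinear in $x$ and $\xi$ is
$2x^\tr\big(c\xi_0+s\xi_1+cs(Y_1-Y_0)x'\big)$, which gives \eqref{eq:W}.
\end{proof}

To lower the order, we retain only $\eta=W\xi$. The matrix $V$ below recovers
from $\eta$ the state $\xi$ with the least value of $\xi^\tr Z\xi$.

\begin{lemma}[Projection]\label{lem:projection}
Let a controller $\mK$ of order $q\ge n$ have a certificate \eqref{eq:P} with
$\operatorname{rank}W=n$. Put $\tilde Z=(WZ^{-1}W^\tr)^{-1}$ and
$V=Z^{-1}W^\tr\tilde Z$. Then
\[
\mathcal{R}(\mK,P):=\bmat{D_\mK&C_\mK V\\ WB_\mK&WA_\mK V}
\in\mathcal{N}_\gamma .
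\]
\end{lemma}

\begin{proof}
Since $WV=I$ and $V^\tr Z=\tilde ZW$, we have
\begin{equation}\label{eq:key}
\bmat{I&0\\0&V}^\tr P=\tilde P\bmat{I&0\\0&W},\qquad
\tilde P:=\bmat{Y&I\\ I&\tilde Z}.
\end{equation}
Multiplying on the right by the injective matrix $\diag(I,V)$ shows that
$\tilde P\succ0$.

Evaluate the closed loop of $\mathcal{R}(\mK,P)$ at a state
$\tilde\zeta=(x,\eta)$, and that of $\mK$ at $\zeta=(x,V\eta)$, with the same
$w$. The two loops have the same $y$, $u$, $z$ and $\dot x$, while
$\dot\eta=W\dot\xi$. So \eqref{eq:key} gives
$\tilde\zeta^\tr\tilde P\dot{\tilde\zeta}=\zeta^\tr P\dot\zeta$. As
$(\tilde\zeta,w)\ne0$ implies $(\zeta,w)\ne0$, inequality \eqref{eq:diss}
passes from $P$ to $\tilde P$.
\end{proof}

\begin{proposition}\label{prop:N}
Any $\mK_0,\mK_1\in\mathcal{N}_\gamma$ are joined by a path in
$\mathcal{N}_\gamma$.
\end{proposition}

\begin{proof}
Since $c$ and $s$ never vanish together, $W_\theta$ has rank $n$. By the two
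lemmas, $\theta\mapsto\mathcal{R}(\hat\mK_\theta,\hat P_\theta)$ is a
continuous path in $\mathcal{N}_\gamma$. At $\theta=0$ we have $y_0=y$,
$u=u_0$ and $W\xi=\xi_0$. The projection sets $\xi=V\eta$, so
$\xi_0=WV\eta=\eta$ and $\dot\eta=W\dot\xi=\dot\xi_0$. The projected
controller is therefore $\mK_0$. At $\theta=\pi/2$ we have $y_1=y$, $u=u_1$
and $W\xi=\xi_1$, and we get $\mK_1$ in the same way.
\end{proof}

\textbf{Proof of Theorem~\ref{thm:main}:}
Let $\mK\in\mathcal{K}_\gamma$ have a certificate $P$. After adding a small
multiple of $I$ to $W$, we may assume that $W$ is invertible. Then $V=W^{-1}$
in Lemma~\ref{lem:projection}, so
$\mathscr{T}_W(\mK)=\mathcal{R}(\mK,P)\in\mathcal{N}_\gamma$. Hence
$\mathcal{K}_\gamma$ is the union of the two sets
\[
\mathcal{K}_\gamma^\pm=\{\mathscr{T}_S(\mK)\mid
S\in\GL_n^\pm,\ \mK\in\mathcal{N}_\gamma\}.
\]
Each is a continuous image of $\GL_n^\pm\times\mathcal{N}_\gamma$, and so is
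path-connected by Proposition~\ref{prop:N}. Thus either $\mathcal{K}_\gamma$
is path-connected or these two sets are its components. If $\det T<0$, then
$T\,\GL_n^\pm=\GL_n^\mp$, so the linear isomorphism $\mathscr{T}_T$ maps
$\mathcal{K}_\gamma^\pm$ onto $\mathcal{K}_\gamma^\mp$. \hfill$\square$

\begin{remark}
The bounded real lemma, the perturbation of $W$ and the use of $\GL_n^\pm$
are shared with~\cite{hz}. What has been removed is the core of that proof:
the $4\times4$ block LMI in six matrix variables, the substitution and
congruence that produce it, and the controller reconstruction quoted
from~\cite{sgc}. The only block identity left to check is \eqref{eq:key}, and
the closed-loop matrices never have to be written out. \hfill$\square$
\end{remark}

\subsection{Implications for policy optimization}

Suppose that a cost is invariant under similarity and attains its minimum on
$\mathcal{K}_\gamma$. By Theorem~\ref{thm:main}, every component then
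contains a minimizer, as noted in~\cite{hz}. The connectivity test
of~\cite[Theorem~3]{hz} also follows. We include it for completeness; the
test and the reflection argument are due to~\cite{ztl,hz}.

\begin{corollary}\label{cor:test}
Let $\mathcal{K}_\gamma$ be nonempty. If it contains a non-minimal
controller, then it is path-connected. The converse holds if $u$ or $y$ is
scalar.
\end{corollary}

\begin{proof}
Put a non-minimal $\mK\in\mathcal{K}_\gamma$ in Kalman form and delete its
uncontrollable or unobservable states. This leaves $\mathbf{T}_{zw}$
unchanged and only removes eigenvalues of $A_\cl$. Appending decoupled states
$\dot\xi_j=-\xi_j$ gives an element of $\mathcal{K}_\gamma$ that is fixed by
$\mathscr{T}_T$ for $T=\diag(I_{n-1},-1)$. By Theorem~\ref{thm:main}, there
cannot be two components.

Conversely, let $y$ be scalar and let all of $\mathcal{K}_\gamma$ be minimal.
Then $\det[B_\mK\;\,A_\mK B_\mK\,\cdots\,A_\mK^{n-1}B_\mK]$ is continuous and
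nowhere zero on $\mathcal{K}_\gamma$. It takes both signs, because
$\mathscr{T}_T$ multiplies it by $\det T$. So $\mathcal{K}_\gamma$ is
disconnected. If $u$ is scalar, use the observability matrix.
\end{proof}

\subsection{Strictly proper controllers}\label{sec:strict}

By \eqref{eq:mix}, the feedthrough of $\hat\mK_\theta$ is
$c^2D_{\mK_0}+s^2D_{\mK_1}$. Neither $\mathcal{R}$ nor $\mathscr{T}_T$
changes the feedthrough. Every step of Section~\ref{sec:proof} therefore
respects the constraint $D_\mK=0$, and Theorem~\ref{thm:main} also holds for
$\{\mK\in\mathcal{K}_\gamma\mid D_\mK=0\}$.

\section{Sublevel sets in $\mathcal{H}_\infty$ and LQG control}
\label{sec:sublevel}

The sets $\mathcal{K}_\gamma$ are the strict sublevel sets of the full-order
$\mathcal{H}_\infty$ cost, so Theorem~\ref{thm:main} already describes these.
For the $\mathcal{H}_2$ cost, which includes LQG, let $\mathcal{L}_\gamma$
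consist of the full-order stabilizing controllers with $D_\mK=0$ and
$\norm{\mathbf{T}_{zw}}_2^2<\gamma$. The same construction
gives~\cite[Theorem~4]{hz}.

\begin{theorem}\label{thm:h2}
Theorem~\ref{thm:main} holds with $\mathcal{L}_\gamma$ in place of
$\mathcal{K}_\gamma$.
\end{theorem}

\begin{proof}
We may assume $D_{11}=0$, since otherwise $\mathcal{L}_\gamma$ is empty. A
strictly proper controller of any order is stabilizing with
$\norm{\mathbf{T}_{zw}}_2^2<\gamma$ if and only if some $P\succ0$ satisfies
\begin{equation}\label{eq:h2}
A_\cl^\tr P+PA_\cl+C_\cl^\tr C_\cl\prec0,\quad
\Tr(B_\cl^\tr PB_\cl)<\gamma .
\end{equation}
Indeed, the squared norm is $\Tr(B_\cl^\tr LB_\cl)$, where $L$ is the
observability Gramian. The first inequality forces stability and
$P\succeq L$. In the other direction, take $P=L+\varepsilon L'$ with
$A_\cl^\tr L'+L'A_\cl=-I$ and $\varepsilon>0$ small.

Now repeat Section~\ref{sec:proof} for strictly proper controllers, with the
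open conditions \eqref{eq:h2} as the definition of a certificate. The first
condition is \eqref{eq:diss} at $w=0$, and the proofs of
Lemmas~\ref{lem:rotation} and~\ref{lem:projection} preserve it. It remains to
follow the trace.

In the rotation, $\zeta=0$ gives $\dot\zeta_0=cB_{\cl,0}w$ and
$\dot\zeta_1=sB_{\cl,1}w$, where $B_{\cl,i}$ belongs to $\mK_i$. So the new
trace is the average of the two old ones with weights $c^2$ and $s^2$. In the
projection, $B_\cl$ becomes $\diag(I,W)B_\cl$, and
\[
P-\bmat{I&0\\0&W}^\tr\tilde P\bmat{I&0\\0&W}
=\bmat{0&0\\0&Z-W^\tr\tilde ZW}.
\]
The last block equals $(I-VW)^\tr Z(I-VW)\succeq0$, so the trace does not
increase.
\end{proof}

\section{An example}\label{sec:example}

Both cases of Theorem~\ref{thm:main} occur, even when $D_\mK$ is free.
Consider
\[
\dot x=x+2w+u,\qquad z=2x+u,\qquad y=x+w.
\]
The controller $\dot\xi=-3\xi+2y$, $u=-2\xi$ puts both closed-loop
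eigenvalues at $-1$. The error $e=x-\xi$ satisfies $\dot e=-e$ and $z=2e$, so
$\mathbf{T}_{zw}=0$. Hence $\mathcal{K}_\gamma$ is nonempty for all
$\gamma>0$.

A non-minimal first-order controller acts as a static gain $u=-ky$, and it is
stabilizing exactly when $k>1$ and $A_\mK<0$. The closed loop then has a
transfer function of order at most one, whose gain peaks at zero or infinite
frequency:
\[
\norm{\mathbf{T}_{zw}}_\infty
=\max\Big\{\Big|\frac{1}{k-1}-3\Big|,\;k\Big\}.
\]
The minimum over $k>1$ is $\sqrt5-1$, attained at $k=\sqrt5-1$. By
Theorem~\ref{thm:main} and Corollary~\ref{cor:test}, $\mathcal{K}_\gamma$ has
two components for $0<\gamma\le\sqrt5-1$ and one for $\gamma>\sqrt5-1$.

\section{Conclusions}\label{sec:conclusion}

The two-component theorem of Hu and Zheng for full-order controllers follows
from adding two dissipation inequalities and restricting the sum to a
subspace. Passing briefly through order $3n$ removes the need for a convex
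reformulation of the synthesis problem. One construction handles the strict
$\mathcal{H}_\infty$ constraint, with or without controller feedthrough, and
the strict sublevel sets of LQG control.

\begin{thebibliography}{99}

\bibitem{fazel}
M.~Fazel, R.~Ge, S.~Kakade, and M.~Mesbahi, ``Global convergence of policy
gradient methods for the linear quadratic regulator,'' in \emph{International
Conference on Machine Learning}, 2018, pp. 1467--1476.

\bibitem{ztl}
Y.~Zheng, Y.~Tang, and N.~Li, ``Analysis of the optimization landscape of
linear quadratic Gaussian (LQG) control,'' arXiv:2102.04393, 2021.

\bibitem{hz}
B.~Hu and Y.~Zheng, ``Connectivity of the feasible and sublevel sets of
dynamic output feedback control with robustness constraints,'' \emph{IEEE
Control Systems Letters}, vol.~7, pp. 442--447, 2023. Theorem numbers refer
to the preprint arXiv:2203.11177.

\bibitem{sgc}
C.~Scherer, P.~Gahinet, and M.~Chilali, ``Multiobjective output-feedback
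control via LMI optimization,'' \emph{IEEE Transactions on Automatic
Control}, vol.~42, no.~7, pp. 896--911, 1997.

\bibitem{mos}
I.~Masubuchi, A.~Ohara, and N.~Suda, ``LMI-based controller synthesis: A
unified formulation and solution,'' \emph{International Journal of Robust and
Nonlinear Control}, vol.~8, no.~8, pp. 669--686, 1998.

\bibitem{ecl}
Y.~Zheng, C.-F. Pai, and Y.~Tang, ``Benign nonconvex landscapes in optimal
and robust control, Part II: Extended convex lifting,'' arXiv:2406.04001,
2024.

\bibitem{sj}
A.~Soleymani and P.~Jaillet, ``Algorithmic optimality guarantees for
nonsmooth $H_\infty$ output-feedback policy search,'' arXiv:2609.06197, 2026.

\bibitem{lee}
D.~Lee, ``When can a control problem be turned into an LMI? Algebraic and
topological obstructions to convexification,'' arXiv:2612.42821, 2026.

\bibitem{nsa}
H.~Niemann, J.~Stoustrup, and R.~B. Abrahamsen, ``Switching between
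multivariable controllers,'' \emph{Optimal Control Applications and Methods},
vol.~25, no.~2, pp. 51--66, 2004.

\bibitem{pvds}
R.~V. Polyuga and A.~J. van~der Schaft, ``Effort- and flow-constraint
reduction methods for structure preserving model reduction of
port-Hamiltonian systems,'' \emph{Systems \& Control Letters}, vol.~61,
no.~3, pp. 412--421, 2012.

\bibitem{ga}
P.~Gahinet and P.~Apkarian, ``A linear matrix inequality approach to
$\mathcal{H}_\infty$ control,'' \emph{International Journal of Robust and
Nonlinear Control}, vol.~4, no.~4, pp. 421--448, 1994.

\bibitem{jmlee}
J.~M. Lee, \emph{Introduction to Smooth Manifolds}, 2nd~ed. Springer, 2013.

\bibitem{dp}
G.~E. Dullerud and F.~Paganini, \emph{A Course in Robust Control Theory: A
Convex Approach}. Springer, 2000.

\end{thebibliography}

\end{document}
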